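\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Housing Problem and Afriat's Inequalities:\\ a Formula and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekeland and Galichon showed that finitely many consumer choices are rationalizable if and only if, for some positive weights, the identity solves an associated optimal assignment problem. This paper gives a short, self-contained proof. It rests on one observation: if the utility levels $u_i$ rationalize the data, then $v_i=-e^{-tu_i}$ and $\lambda_i=te^{-tu_i}$ solve Afriat's inequalities for all large $t$. No recursive construction, shortest path computation or duality theorem is needed, and ties are allowed. We also reprove their description of when their three indices of rationalizability vanish, without their assumption of no ties.
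\end{abstract}

\noindent{\footnotesize\textbf{JEL codes}: D11, C60, C78.\\
\textbf{Keywords}: Afriat's inequalities, revealed preference, house allocation, concavification.}

\section{Introduction}

Two questions can be asked about a square matrix $R$ with zero diagonal.

\begin{itemize}
\item In revealed preference theory, $R_{ij}$ is the amount by which the bundle chosen in experiment $j$ exceeds the budget of experiment $i$. Following Afriat (1967), one asks whether a single ranking of the bundles explains all the choices.

\item In the housing problem of Shapley and Scarf (1974), $R_{ij}$ is the extra cost to individual $i$ of living in house $j$ instead of her own. One may ask whether a planner who gives positive weight to everyone could find it optimal to move nobody.
\end{itemize}

The main theorem of Ekeland and Galichon (2013) says that the two questions always have the same answer. The difficulty is that the first concerns only the signs of the entries, while the second involves their sizes. Their proof bridges this gap by importing two results: the solvability of Afriat's inequalities, in the form proved by Fostel, Scarf and Todd (2004), and Linear Programming duality for the assignment problem.

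We shall use neither. Given any utility levels which explain the choices, apply the concave function $s\mapsto -e^{-ts}$, and take its derivative as the weight. For large $t$ this solves Afriat's inequalities, as one sees by looking at each inequality on its own. The rest of the proof is a standard counting argument and two summations.

\bigskip

Afriat's inequalities have been solved in many ways. Varian (1982) gave an algorithm, and Fostel, Scarf and Todd (2004) an induction. Diewert (1973), and Fostel, Scarf and Todd in their second proof, used Linear Programming. Geanakoplos (2013) used the minmax theorem, while Beggs (2021) and He and Hu (2026) used a separating hyperplane. The graph-theoretic proofs of Teo and Vohra (2003) and Fujishige and Yang (2012) first choose the weights so that no cycle has negative length, and then get the utility levels from shortest paths. The simplest earlier proof known to us, and the closest to ours, is in Section 2.1 of Dziewulski, Lanier and Quah (2024). They rank and reorder the observations, and then run two coupled recursions: each level is a minimum over earlier levels and weights, and each weight is a maximum of difference quotients of levels. We share with them the ranking step and the division into three cases according to rank. Our simplification is to replace their $2n$ successively defined numbers by a formula with one parameter.

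The ingredients are old. Letting the weights vary rapidly along the revealed preference order is a familiar feature of the constructive proofs. Counting the elements below a given one is the textbook way to put numbers on a finite preorder. The exponential transformation is the classical device for making a smooth utility function concave under a curvature condition; see Avriel (1972), Kannai (1977) and Mas-Colell (1985). For concave utility on finite sets, see Richter and Wong (2004) and Kannai (2005). What we add is the remark that this transformation and its derivative solve Afriat's system outright. We do not know of an earlier proof along these lines.

\bigskip

Section 2 contains the whole proof of the main theorem. Section 3, which is not needed for it, treats the indices of rationalizability. Section 4 concludes.

\section{Rationalizable data and efficient housing}

\subsection{A formula for Afriat's numbers}

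Throughout, $R$ is a real $n\times n$ matrix with $R_{ii}=0$ for all $i$. In the setting of Forges and Minelli (2009), bundle $x_i$ is chosen from the budget set $\{x:g_i(x)\leq 0\}$, with $g_i(x_i)=0$, and $R_{ij}=g_i(x_j)$. Linear budgets correspond to $R_{ij}=p_i\cdot(x_j-x_i)$.

As in Ekeland and Galichon, the data are \emph{rationalizable} if there are numbers $u_1,\dots,u_n$ such that, for all $i$ and $j$,
\begin{equation}\label{rat}
R_{ij}\leq 0\ \text{ implies }\ u_j\leq u_i,
\qquad
R_{ij}<0\ \text{ implies }\ u_j<u_i.
\end{equation}
\emph{Afriat's inequalities}, in unknowns $v_i\in\mathbb{R}$ and $\lambda_i>0$, are
\begin{equation}\label{afriat}
v_j-v_i\leq\lambda_iR_{ij}\qquad\text{for all }i,j.
\end{equation}

\begin{proposition}\label{formula}
If $u$ satisfies \eqref{rat}, then for all sufficiently large $t>0$ the numbers
\[
v_i=-e^{-tu_i},\qquad \lambda_i=te^{-tu_i}
\]
satisfy \eqref{afriat}.
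\end{proposition}

The intuition is that of a very risk averse consumer. Measured in units of her current marginal utility $\lambda_i$, any gain is worth almost nothing and any loss is enormous, so the size of $R_{ij}$ ceases to matter.

\begin{proof}
After division by $\lambda_i$, inequality \eqref{afriat} reads
\begin{equation}\label{key}
\frac{1-e^{t(u_i-u_j)}}{t}\leq R_{ij}.
\end{equation}
Let $t\to+\infty$.
\begin{itemize}
\item If $u_j>u_i$, the left side tends to $0$, and $R_{ij}>0$ by \eqref{rat}.
\item If $u_j=u_i$, the left side equals $0$, and $R_{ij}\geq 0$ by \eqref{rat}.
\item If $u_j<u_i$, the left side tends to $-\infty$.
\end{itemize}
So each of these finitely many inequalities holds for all large $t$.
\end{proof}

\subsection{Efficient allocations and trading cycles}

A \emph{cycle} is a sequence of distinct indices $i_1,\dots,i_p$, with the convention $i_{p+1}=i_1$. We identify it with the permutation which sends each $i_k$ to $i_{k+1}$ and fixes all other indices. The matrix $R$ is \emph{cyclically consistent} if, on every cycle,
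\[
R_{i_ki_{k+1}}\leq 0\text{ for all }k
\quad\text{implies}\quad
R_{i_ki_{k+1}}=0\text{ for all }k.
\]

In the housing problem, $c_{ij}$ is the cost of house $j$ to individual $i$, who owns house $i$, and $R_{ij}=c_{ij}-c_{ii}$. Every reallocation splits into disjoint cycles, so cyclical consistency says that the initial allocation is Pareto efficient. The next fact is standard, and we include its proof for completeness.

\begin{proposition}\label{count}
If $R$ is cyclically consistent, then \eqref{rat} has a solution with all $u_i\in\{1,\dots,n\}$.
\end{proposition}

\begin{proof}
Draw an arrow $i\to j$ when $R_{ij}\leq 0$. Let $D_i$ be the set of indices reachable from $i$ along arrows, including $i$, and put $u_i=|D_i|$. If $R_{ij}\leq 0$, then $D_j\subseteq D_i$, so $u_j\leq u_i$. If $R_{ij}<0$, then in addition $i\notin D_j$: otherwise a simple path from $j$ to $i$, closed by the arrow $i\to j$, would violate cyclical consistency. Hence $u_j<u_i$.
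\end{proof}

\subsection{The characterization by optimal assignments}

Let $S$ be the set of permutations of $\{1,\dots,n\}$. In the following statement, the equivalence of (i), (ii) and (iii) is the generalized Afriat theorem (Theorem 0 of Ekeland and Galichon). The equivalence of (iii) and (iv) is their characterization of rationalizability (Theorem 4 in the preprint version, whose numbering we follow).

\begin{theorem}\label{main}
For a real $n\times n$ matrix $R$ with zero diagonal, the following are equivalent:
\begin{enumerate}
\item[(i)] $R$ is cyclically consistent;
\item[(ii)] Afriat's inequalities \eqref{afriat} have a solution with all $\lambda_i>0$;
\item[(iii)] the data are rationalizable;
\item[(iv)] there are weights $\lambda_i>0$ such that
\begin{equation}\label{assign}
\min_{\sigma\in S}\sum_{i=1}^n\lambda_iR_{i\sigma(i)}=0.
\end{equation}
\end{enumerate}
\end{theorem}

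In terms of costs, \eqref{assign} reads $\min_{\sigma}\sum_i\lambda_ic_{i\sigma(i)}=\sum_i\lambda_ic_{ii}$.

\begin{proof}
(i)$\Rightarrow$(iii) is Proposition \ref{count}, and (iii)$\Rightarrow$(ii) is Proposition \ref{formula}.

(ii)$\Rightarrow$(iv). For every $\sigma\in S$,
\[
\sum_i\lambda_iR_{i\sigma(i)}\geq\sum_i\left(v_{\sigma(i)}-v_i\right)=0,
\]
and the identity gives the value $0$.

(iv)$\Rightarrow$(i). A cycle violating (i), viewed as a permutation, would make every term of the sum in \eqref{assign} nonpositive and at least one term negative.
\end{proof}

Two standard remarks show that nothing is lost in this formulation.

First, cyclical consistency is sometimes defined with repeated indices allowed. This gives the same condition. Indeed, summing \eqref{afriat} along any closed sequence yields $\sum_k\lambda_{i_k}R_{i_ki_{k+1}}\geq 0$, so if all the terms are nonpositive, they all vanish.

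Second, when $R_{ij}=g_i(x_j)$, a utility function on the whole consumption space is given by Afriat's formula
\[
U(x)=\min_i\left\{v_i+\lambda_ig_i(x)\right\}=\min_i\,e^{-tu_i}\left(t\,g_i(x)-1\right).
\]
By \eqref{afriat} and $g_j(x_j)=0$ we have $U(x_j)=v_j$, while $g_j(x)\leq 0$ gives $U(x)\leq v_j$. Thus $x_j$ maximizes $U$ on its budget set. For linear budgets with positive prices, $U$ is continuous, concave and strictly increasing.

\section{Strong and weak forms of rationalizability}

\subsection{The indices and a bound on the weights}

Let $\Delta=\{\lambda\in\mathbb{R}^n:\lambda\geq 0,\ \sum_i\lambda_i=1\}$, and let $\Delta_\varepsilon$ be the set of $\lambda\in\Delta$ with all $\lambda_i\geq\varepsilon$. Ekeland and Galichon measure departures from rationalizability by
\begin{gather*}
A^*=\max_{\lambda\in\Delta_\varepsilon}\min_{\sigma\in S}\sum_i\lambda_iR_{i\sigma(i)},
\qquad
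A=\max_{\lambda\in\Delta}\min_{\sigma\in S}\sum_i\lambda_iR_{i\sigma(i)},\\
B=\min_{\sigma\in S}\max_iR_{i\sigma(i)}.
\end{gather*}
Here $\varepsilon\in(0,1/n]$ must be \emph{admissible}: if the data are rationalizable, then \eqref{assign} holds for some $\lambda\in\Delta_\varepsilon$. Their Lemma 6 asserts that such an $\varepsilon$ can be chosen from the costs alone. Our formula gives an explicit value. (If only $R$ is given, take $c=R$.)

\begin{lemma}\label{bound}
Let $t>0$ satisfy $1/t\leq|c_{ij}-c_{ik}|\leq t/2$ whenever $c_{ij}\neq c_{ik}$. Then $\varepsilon=e^{-(n-1)t}/n$ is admissible.
\end{lemma}

The condition on $t$ is unaffected by relabelling the houses, so this $\varepsilon$ does not depend on the initial allocation.

\begin{proof}
Suppose the data are rationalizable. By Theorem \ref{main} and Proposition \ref{count}, we may take all $u_i\in\{1,\dots,n\}$. If $u_j>u_i$, the left side of \eqref{key} is less than $1/t\leq R_{ij}$. If $u_j=u_i$, it is $0\leq R_{ij}$. If $u_j<u_i$, it is at most $(1-e^t)/t\leq-t/2\leq R_{ij}$. So the weights $\lambda_i=te^{-tu_i}$ satisfy \eqref{assign}. The ratio of any two of them is at most $e^{(n-1)t}$, hence dividing them by their sum gives a point of $\Delta_\varepsilon$.
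\end{proof}

\subsection{When the indices vanish}

The following notions are those of Ekeland and Galichon.

\begin{definition}
A set $I\subseteq\{1,\dots,n\}$ is \emph{coherent} if $j\in I$ whenever $i\in I$ and $R_{ij}<0$. It is \emph{rationalizable} if \eqref{rat} can be solved for $i,j\in I$. A cycle is \emph{increasing} if $R_{i_ki_{k+1}}<0$ for all $k$.
\end{definition}

The next result contains their Theorem 10. They assume that $R_{ij}\neq 0$ for $i\neq j$, which we shall not need. Condition (c) is an addition; passing through it removes the need for Afriat's theorem in part (ii).

\begin{theorem}\label{indices}
Let $R$ have zero diagonal and let $\varepsilon$ be admissible. Then $A^*\leq A\leq B\leq 0$, and:
\begin{enumerate}
\item[(i)] $A^*=0$ if and only if the data are rationalizable.
\item[(ii)] The following are equivalent: (a) $A=0$; (b) some nonempty coherent set is rationalizable; (c) some row of $R$ has no negative entry.
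\item[(iii)] $B=0$ if and only if $\{1,\dots,n\}$ cannot be partitioned into increasing cycles.
\end{enumerate}
\end{theorem}

\begin{proof}
The maxima defining $A^*$ and $A$ are attained, by compactness. The three inequalities hold because $\Delta_\varepsilon\subseteq\Delta$, an average is at most a maximum, and $R_{ii}=0$.

(i) This follows from Theorem \ref{main} and the admissibility of $\varepsilon$.

(ii) If row $i$ has no negative entry, then putting all the weight on $i$ gives (a), and the set $\{i\}$ gives (b).

Assume (b), with set $I$ and levels $(u_i)_{i\in I}$, and choose $i\in I$ with $u_i$ smallest. An entry $R_{ij}<0$ would give $j\in I$ and $u_j<u_i$. So (c) holds.

Finally, suppose that (c) fails, and choose for each $i$ an index $f(i)$ with $R_{if(i)}<0$. Given $\lambda\in\Delta$, start at an index of positive weight and iterate $f$, stopping at the first index which is a repetition or has zero weight. In the first case we have found a cycle on which every term $\lambda_iR_{if(i)}$ is negative. In the second, close the path by returning to its starting point; this last step contributes zero, and the earlier steps, of which there is at least one, contribute negative terms. Either way some permutation has a negative weighted sum. As $\lambda$ was arbitrary, $A<0$.

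(iii) $B<0$ means that some $\sigma\in S$ has $R_{i\sigma(i)}<0$ for all $i$. The cycles of such a $\sigma$ form a partition into increasing cycles, and any such partition defines such a $\sigma$.
\end{proof}

In the housing problem, then, $A=0$ says exactly that somebody already lives in one of her favorite houses.

\section{Concluding remarks}

We end with two remarks on the formula.

\bigskip

First, Proposition \ref{formula} applies to every solution $u$ of \eqref{rat}, and $v$ ranks the observations exactly as $u$ does. In the duality of Ekeland and Galichon, the solutions of \eqref{rat} correspond to the house prices $\pi=-u$ which support a no-trade equilibrium. The formula therefore turns any such prices into welfare weights: for large $t$, the initial allocation minimizes total weighted cost when the owner of house $i$ has weight $e^{t\pi_i}$.

\bigskip

Second, our weights can be far more unequal than a particular data set requires, so other methods may be preferable in numerical work. In the worst case, however, an exponential spread cannot be avoided. Let $n\geq 2$, with $R_{ij}=1$ for $j>i$ and $R_{ij}=-1$ for $j<i$. These data are rationalized by $u_i=i$. For $k<n$, the cycle $k\to n\to n-1\to\dots\to k$ shows that any weights satisfying \eqref{assign} obey $\lambda_k\geq\lambda_{k+1}+\dots+\lambda_n$. Hence $\lambda_1\geq 2^{n-2}\lambda_n$.

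\end{document}
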